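\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,array}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{model}[theorem]{Model}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ot}{\widetilde O}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\est}{est}
\newcommand{\sketch}[1]{\par\noindent\textit{Proof sketch.} #1\par\smallskip}

\begin{document}
\title{Iterated Frobenius Weighting for Two-Sided Diagonal Preconditioning, with a Polynomial Lower Bound}
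\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sample weights and feature scales that jointly minimize the condition number of an $n\times d$ design matrix can be found by semidefinite programming, at the price of reading the whole matrix and doing dense linear algebra. Jambulapati, Li, Musco, Shiragur, Sidford, and Tian [NeurIPS 2023] find either set of weights alone at the cost of $\Ot((\kappa^\star)^{1.5})$ matrix-vector products, where $\kappa^\star$ is the optimal condition number. They pose the extension to both sets as an open problem. We settle it in the matrix-vector model: an extension exists, but its cost must grow polynomially with the dimension. Our algorithm, iterated Frobenius weighting (IFW), has a step resembling the implicit Frobenius-norm weighting of Zhang, Mickelin, Xu, and Singer. It comes within any constant factor greater than one of the best scaling whose feature scales span a ratio of at most $\Delta$, using $\Ot(\sqrt{d\kappa^\star}\log(2\Delta))$ products and nearly linear work per product. Conversely, for every constant $\alpha\ge2$, reaching condition number $\alpha$ requires $d^{\Omega(1/\log\alpha)}$ products, even for randomized algorithms and even when $\kappa^\star\le5/4$ and $\Delta=d^2$.
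\end{abstract}

\section{Introduction}

Rescaling a data matrix is among the most common preprocessing steps in machine learning. Scaling its columns amounts to choosing per-coordinate step sizes \cite{DHS,KPSH}. Weighting its rows protects fast algorithms against redundant or adversarially added observations \cite{CG,JLMSST}. The search for the scaling of smallest condition number goes back to \cite{FS,Bauer,vdS}. Convex formulations appear in \cite{BM}, and \cite{QGHYZ} solves the problem of scaling rows and columns together by semidefinite programming. The first-order methods of \cite{DET} also act on both sides, but their guarantees concern the Frobenius condition number, which can differ from the spectral one by a factor polynomial in the dimension.

The first algorithms with a cost comparable to that of solving the regression problem are due to \cite{JLMST,JLMSST}. They find a near-optimal column (``outer'') scaling, or a near-optimal row (``inner'') scaling, in the time of $\Ot((\kappa^\star)^{1.5})$ matrix-vector products \cite[Theorems 1 and 2]{JLMSST}. The dimension enters this count only through logarithms. In each case one side of the matrix is held fixed and serves as a reference for the other. Footnote 3 of the arXiv version of \cite{JLMSST} leaves open whether the framework extends to simultaneous inner and outer scaling, where there is no such reference. This is the question we take up: can both scalings be found from matrix-vector products, and can the number of products be kept polylogarithmic in the dimension?

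\subsection{Contributions}

The answers are yes and no, respectively. A related method is the diagonally-weighted generalized method of moments (DGMM) of Zhang, Mickelin, Xu, and Singer \cite{ZMXS}. It chooses diagonal weights by fitting the identity in Frobenius norm, evaluates them through polynomial kernel sums, and recomputes them at each estimation step. We use such a fit to choose \emph{increments} of the weights. With $v_i$ the $i$-th row whitened by the current iterate, each step of IFW approximately solves
\begin{equation}\label{eq:fit}
\min_{\delta\ge0,\ y\ge0}\ \tfrac12\|D-I\|_F^2+\tfrac12\|\diag(y)-I\|_F^2+\ip{Y-Z}{D-\diag(y)},\qquad D=\sum_{i=1}^n\delta_iv_iv_i^\top .
\end{equation}
Here $\delta$ and $y$ are the row and column increments, and $Y,Z$ penalize eigenvalues that are too large or too small. The results have three aspects.
\begin{itemize}
\item \textbf{Convergence aspect.} The optimality conditions of \eqref{eq:fit} force progress towards every good scaling at once. Consequently $\Ot(\sqrt d\log(2\Delta))$ steps suffice, whatever the initial condition number (Theorem~\ref{thm:conv}).
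\item \textbf{Algorithmic aspect.} Each step can be carried out with $\Ot(\sqrt{\kappa^\star})$ products, without forming any $n\times n$ or $d\times d$ matrix (Theorem~\ref{thm:upper}).
\item \textbf{Hardness aspect.} No algorithm can replace the factor $\sqrt d$ by $d^{o(1)}$ (Theorem~\ref{thm:lower}). The proof uses no complexity assumption.
\end{itemize}

\begin{model}[Matrix-vector access]\label{model:query}
The matrix $A\in\R^{n\times d}$ has full column rank and rows $a_1^\top,\dots,a_n^\top$. A \emph{query} is a pair $(v,u)\in\R^d\times\R^n$, and its answer is $(Av,A^\top u)$. Algorithms may be adaptive and randomized. Arithmetic is exact.
\end{model}

\begin{definition}[Two-sided condition number]
For $w\in\R^n_{\ge0}$ and $x\in\R^d_{>0}$ write $W=\diag(w)$ and $X=\diag(x)$. Let $\kappa(w,x)$ be the ratio of the extreme eigenvalues of $X^{-1/2}A^\top WAX^{-1/2}$, or $\infty$ if this matrix is singular. For $\Delta\ge1$, put
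\[
\kappa^\star_\Delta(A)=\min\{\kappa(w,x):\ w\ge0,\ x\in[1,\Delta]^d\}.
\]
\end{definition}

\begin{remark}
We have $\kappa(w,x)\le\kappa$ exactly when $X\preceq A^\top WA\preceq\kappa X$ after multiplying $w$ by a scalar. Without a bound on the range of $x$ the optimum need not be attained, as triangular matrices show. Our costs depend on $\Delta$ only logarithmically, and do not depend on the range of $w$.
\end{remark}

\subsection{Main results}

Table~\ref{tab} compares the results with earlier work.

\begin{table}[ht]
\centering
\begin{tabular}{|p{0.25\linewidth}|p{0.19\linewidth}|p{0.21\linewidth}|p{0.21\linewidth}|}
\hline
&\textbf{Scaled sides}&\textbf{Products}&\textbf{Other work}\\\hline
Semidefinite programming \cite{QGHYZ}&Rows and columns&$d$ (reads all of $A$)&Dense factorizations in each iteration\\\hline
Matrix-dictionary recovery \cite{JLMSST}&Rows or columns&$\Ot((\kappa^\star)^{1.5})$&Nearly linear per product\\\hline
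IFW (Theorem~\ref{thm:upper})&Rows and columns&$\Ot(\sqrt{d\kappa^\star}\log(2\Delta))$&Nearly linear per product\\\hline
Any algorithm (Theorem~\ref{thm:lower})&Rows and columns&$d^{\Omega(1)}$, even for $\kappa^\star\le5/4$, $\Delta=d^2$&Unrestricted\\\hline
\end{tabular}
\caption{Cost of a constant-factor optimal scaling. In each row, $\kappa^\star$ is the optimum for the sides being scaled.}\label{tab}
\end{table}

\subsection{Outline}
Section~\ref{sec:prelim} collects the tools that we quote, and Section~\ref{sec:alg} describes IFW. Section~\ref{sec:results} states the upper and lower bounds with proof sketches. Full proofs are in Appendices~\ref{app:model} and~\ref{app:proofs}.

\section{Preliminaries}\label{sec:prelim}

We write $\ip PQ=\Tr(P^\top Q)$, $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_k$ for the Schatten norm, and $\circ$ for the entrywise product. Logarithms are natural.

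\subsection{Matrix inequalities}

\begin{proposition}[see \cite{Bhatia,HJ}]\label{prop:matrix}
Let $p,k\ge1$ be integers and $P,Q\succeq0$.
\begin{enumerate}
\item (H\"older) $|\Tr(C_1\cdots C_k)|\le\prod_i\|C_i\|_k$ for square matrices $C_i$.
\item (Lieb--Thirring) $\Tr(QPQ)^p\le\Tr(Q^pP^pQ^p)$.
\item (Schur) $P\circ Q\succeq0$ and $\|P\circ Q\|\le(\max_iP_{ii})\|Q\|$.
\end{enumerate}
\end{proposition}

\subsection{Polynomial approximation and sketching}

\begin{proposition}[{\cite[Fact 3]{JLMST} and Chebyshev iteration \cite{Saad}}]\label{prop:poly}
For $\kappa\ge1$ and $0<\zeta<1/2$, each of $\lambda^{1/2}$ and $\lambda^{-1}$ is approximated on $[1/2,2\kappa]$, to relative error $\zeta$, by an explicit polynomial of degree $O(\sqrt\kappa\log(\kappa/\zeta))$.
\end{proposition}

\begin{proposition}[Johnson--Lindenstrauss, see \cite{DG}]\label{prop:JL}
Let $H$ be a fixed matrix with at most $n$ rows, and let $0<\eps,\beta<1/2$. Its products with $O(\eps^{-2}\log(n/\beta))$ independent Gaussian vectors give estimates of all its squared row norms within a factor $e^{\pm\eps}$, with probability at least $1-\beta$.
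\end{proposition}

\subsection{Frobenius weighting}

Given a covariance matrix $H$ with index blocks $\mathcal I_k$, DGMM minimizes $\|WH-I\|_F$ over diagonal $W$ that are constant on blocks. The solution is \cite[Section 3]{ZMXS}
\begin{equation}\label{eq:dgmm}
w_k=\frac{\sum_{i\in\mathcal I_k}H_{ii}}{\sum_{i\in\mathcal I_k}\sum_jH_{ij}^2}.
\end{equation}
Frobenius-norm approximate inverses are classical \cite{GH}. The point made in \cite{ZMXS} is that these weights involve only diagonal entries and sums of squared entries. They can therefore be evaluated implicitly, and cheaply enough to be recomputed at every step.

\section{Proposed IFW algorithm}\label{sec:alg}

Fix a target $\kappa\ge1$ and an accuracy $0<\eps\le1/100$. Set
\begin{equation}\label{eq:params}
S=16\log\frac{2\kappa d\Delta}{\eps},\qquad \Phi_{\max}=26d(S+1),\qquad p=\Big\lceil\frac2\eps\log\frac{\Phi_{\max}}{\eps}\Big\rceil,\qquad \eta=\frac{\eps}{3p}.
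\end{equation}
For an iterate $(w,x)$ define
\[
N=I+A^\top WA,\qquad M=X^{-1/2}NX^{-1/2},\qquad v_i=M^{-1/2}X^{-1/2}a_i,\qquad \tau_i=\|v_i\|^2,
\]
\[
Y=p\Big(\frac{M}{e^{7\eps}\kappa}\Big)^{p},\qquad Z=p\,(e^{7\eps}M)^{-p},\qquad \Phi=\frac1p\Tr(Y+Z).
\]
The algorithm starts at $w=0$, $x=\one$, where $M=I$, and only ever increases $w$ and $x$. Three considerations lie behind it.
\begin{enumerate}
\item \textbf{Outgrowing the regularizer.} As long as $\Phi\le\Phi_{\max}$, the condition number of $M$ is at most about $\kappa$, so functions of $M$ are cheap to apply. It remains to make $N$ large in every direction, after which the term $I$ can be dropped.
\item \textbf{Fitting the identity.} In whitened coordinates, uniform growth is the increment $I$. Problem \eqref{eq:fit} finds the closest available increment, with the first-order change of $\Phi$ as a penalty. The size $\|I\|_F=\sqrt d$ of the target determines the step length.
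\item \textbf{Implicit evaluation.} The optimality conditions of \eqref{eq:fit} are
\[
q_i:=\sum_k\delta_k\ip{v_i}{v_k}^2\ \ge\ \tau_i+v_i^\top(Z-Y)v_i,\qquad y_j=\max(1+Y_{jj}-Z_{jj},0),
\]
with equality when $\delta_i>0$. The $q_i=v_i^\top Dv_i$ are weighted row sums of a quadratic kernel. With no penalty and a single common weight, the fit reduces to \eqref{eq:dgmm} for $H=(\ip{v_i}{v_k})_{i,k}$.
\end{enumerate}

Write $\est(\cdot)$ for an estimate. The procedure $\mathrm{IFW}(\kappa)$ repeats the following step until the lengths $s$ sum to at least $S$.
\begin{enumerate}
\item Compute $\widehat\tau_i=\est(\tau_i)$ and the scores
\[
b_i=\widehat\tau_i+e^{-2\eps}\est(v_i^\top Zv_i)-e^{2\eps}\est(v_i^\top Yv_i),\qquad
c_j=1+e^{-2\eps}\est(Y_{jj})-e^{2\eps}\est(Z_{jj}).
\]
\item Put $y_j=\max(c_j,0)$. Call row $i$ \emph{active} if $b_i>\widehat\tau_i/16$. Set $\delta_i=b_i/(4n\widehat\tau_i^2)$ for active rows and $\delta_i=0$ for the others. Then proceed in rounds until all active rows are retired. In a round, compare $q_i$ with $b_i$ for every unretired active row, retire those with $q_i\ge b_i$, and double $\delta_i$ for the rest.
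\item Put $\Gamma=\sum_ib_i\delta_i+\sum_jy_j^2$ and update
\[
s=\frac{\eta}{\sqrt{6(d+\Gamma)}},\qquad w\leftarrow w+s\delta,\qquad x_j\leftarrow(1+sy_j)x_j .
\]
\end{enumerate}
The full algorithm runs $\mathrm{IFW}(\kappa)$ for $\kappa=1,e^\eps,e^{2\eps},\dots$ and returns the first output with $\est(\Tr N^{-1})\le\eps e^{\eps}$. We call a run \emph{accurate} if every estimate is within a factor $e^{\pm\eps}$ of the true value, and every comparison in step 2 is correct unless $b_i/2\le q_i\le2b_i$.

Several ingredients have earlier sources. Potentials that guard both ends of the spectrum come from \cite{BSS,LS}, and monotone updates with a multiplicative slack from \cite{Young}. Regularization by the identity and polynomial approximation are used for one-sided scaling in \cite{JLMST}, and sketched row norms in \cite{SS}. The $\sqrt d$ step count parallels short-step path following \cite{Renegar}, although IFW needs only constant-accuracy information at each step.

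\section{Convergence properties and query complexity}\label{sec:results}

We first show that the doubling rounds solve \eqref{eq:fit} well enough.

\begin{lemma}[Approximate Frobenius weights]\label{lem:fit}
In an accurate run, step 2 ends after $O(\log n)$ rounds, and active rows satisfy $\delta_i\le4b_i/\tau_i^2$ throughout. At the end,
\[
q_i\ge\frac{b_i}2-\frac{\tau_i}{16}\quad\text{for every }i,\qquad \|D\|_F^2\le6\sum_ib_i\delta_i .
\]
\end{lemma}
\sketch{The kernel is nonnegative, so a row sum that has reached its target stays there. See Appendix~\ref{app:fit}.}

\begin{theorem}[Convergence of IFW]\label{thm:conv}
An accurate run of $\mathrm{IFW}(\kappa)$ has the following properties.
\begin{enumerate}
\item (Conditioning) Every iterate satisfies $\Phi\le\Phi_{\max}$ and $e^{-8\eps}I\preceq M\preceq e^{8\eps}\kappa I$.
\item (Length) The run has $O(\sqrt d\,Sp/\eps)$ steps.
\item (Progress) If $\kappa\ge\kappa^\star_\Delta(A)$, the last iterate satisfies $\Tr N^{-1}\le\eps$.
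\end{enumerate}
\end{theorem}
\sketch{A step increases $\Phi$ by at most $s(24d-\Gamma/2)$, which gives the first two claims. For the third, sum the optimality conditions against an optimal scaling $(w^\star,x^\star)$. The penalty terms then have the favorable sign up to a small error, and $\ip{N^{-1}}{A^\top W^\star A}+\ip{X^{-1}}{X^\star}$ contracts by $1-s/16$. See Appendix~\ref{app:conv}.}

\begin{theorem}[Overall complexity of IFW]\label{thm:upper}
Let $0<\eps\le1/100$, $0<\beta<1/2$ and $\Delta\ge1$ be given. With probability at least $1-\beta$, IFW returns $(w,x)$ with $\kappa(w,x)\le e^{20\eps}\kappa^\star_\Delta(A)$ after
\[
\Ot\Big(\eps^{-6}\sqrt{d\,\kappa^\star_\Delta(A)}\,\log(2\Delta)\Big)
\]
queries and $\Ot(n)$ further operations per query. Here $\Ot$ hides powers of $\log(n\kappa^\star_\Delta(A)\log(2\Delta)/(\eps\beta))$.
\end{theorem}
\sketch{Every quantity that the algorithm needs is obtained from row norms of products of $A$, $A^\top$, diagonal matrices and powers of $M$. See Appendix~\ref{app:upper}.}

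\begin{remark}
For an explicit matrix with no zero rows, constant $\kappa^\star_\Delta$ and polynomial $\Delta$, the running time at constant accuracy is $\Ot(\mathrm{nnz}(A)\sqrt d)$. This is $\Ot(d^{1.5})$ when $A$ has $\Ot(d)$ nonzero entries, less than the cost of writing down one dense $d\times d$ matrix.
\end{remark}

We turn to the lower bound. Two-sided scaling can encode homogeneous linear inequalities, each enforced up to the factor $\alpha$ achieved by the algorithm. We use them to force the algorithm through a chain of $T$ secret keys, each of which is hard to find without its predecessor. In a plain chain the slack would compound to $\alpha^T$, which a polynomial range cannot absorb. We therefore check the chain by bisection, on hashed keys, so that the slack is only $\alpha^{O(\log T)}$. Bisection is the idea of Savitch \cite{Savitch}, and the refereed games of Feige and Kilian \cite{FK} suggested combining it with a random hash. Hidden chains in oracle lower bounds go back to \cite{Nem}.

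\begin{model}[Locked chain]\label{model:hard}
Fix $\alpha\ge2$. Let $\Lambda$ be a large power of two, and set
\begin{gather*}
r=440,\qquad K=\Lambda^2,\qquad B=2000\,r\log\Lambda,\qquad \mu=\sqrt{8\alpha^2B},\qquad B'=1000\,r\Lambda\mu^2,\\
m=\lceil e^{54\mu^2}\rceil,\qquad\gamma=\Lambda^{-r-4},\qquad T=2^\nu,
\end{gather*}
where $\nu$ is the largest integer with $(2\alpha^2)^\nu\le\sqrt\Lambda$.

\emph{Keys.} Let $\F$ be the field with $K$ elements. A key is a polynomial $\theta$ over $\F$ of degree less than $r/2$. Writing each coefficient as two digits identifies $\theta$ with a string in $[\Lambda]^r$. Let $J(\theta)\subset[r]\times[\Lambda]$ be its set of $r$ (position, digit) pairs. Put $\theta_0=0$, and draw the secret keys $\theta_1,\dots,\theta_T$ independently and uniformly.

\emph{Locks.} A lock in layer $t$ is a tuple $\ell=(t,h,a,b)\in[T]\times\F^3$. It has a matrix $G_\ell$ with rows $[m]$, columns $[r]\times[\Lambda]$, and independent $\mathcal N(\mu,1)$ entries. The lock is \emph{planted} if $a=\theta_{t-1}(h)$ and $b=\theta_t(h)$. For each planted lock, choose an independent uniform row $\sigma_\ell$ and subtract $\mu$ from its entries in the columns $J(\theta_{t-1})$.

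\emph{Inequalities.} The nonnegative variables are:
\begin{itemize}
\item a unit $z_0$ and key budgets $z_{t,\theta}$;
\item for each lock $\ell=(t,h,a,b)$, variables $\omega_{\ell,\sigma}$ for $\sigma\in[m]$ and $u_{\ell,\theta}$ for keys with $\theta(h)=a$;
\item flows $f_{\mathcal I,h}(a,b)$ for dyadic intervals $\mathcal I\subseteq[T]$, and $\pi_{\mathcal I,h}(a,c,b)$ when $|\mathcal I|\ge2$.
\end{itemize}
Write $f_\ell=f_{\{t\},h}(a,b)$, and let $\mathcal I',\mathcal I''$ be the left and right halves of $\mathcal I$. For all values of the free indices, consider
\begin{gather}
\sum_\theta z_{t,\theta}\le z_0,\qquad \sum_bu_{(t,h,\theta(h),b),\theta}\le z_{t,\theta},\label{eq:budget}\\
f_\ell\le\sum_\sigma\omega_{\ell,\sigma},\label{eq:open}\\
\sum_\sigma G_\ell(\sigma,j)^2\omega_{\ell,\sigma}\le Bf_\ell+B'\sum_{\theta:\ \theta(h)=a,\ j\notin J(\theta)}u_{\ell,\theta},\label{eq:load}\\
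\begin{gathered}
f_{\mathcal I,h}(a,b)\le\sum_c\pi_{\mathcal I,h}(a,c,b),\\
\sum_b\pi_{\mathcal I,h}(a,c,b)\le f_{\mathcal I',h}(a,c),\qquad\sum_a\pi_{\mathcal I,h}(a,c,b)\le f_{\mathcal I'',h}(c,b),
\end{gathered}\label{eq:bisect}\\
z_0\le\sum_bf_{[T],h}(0,b).\label{eq:root}
\end{gather}
Add $\gamma z_0$ to every right-hand side. Write the resulting system as $Pz\le Cz$, where $z$ lists all variables and $P,C$ have nonnegative entries.

\emph{Matrix.} Each inequality $k$ contributes two columns of $A$. Put $e_k^\pm=(e_{k,1}\pm e_{k,2})/\sqrt2$; these vectors form an orthonormal basis of $\R^d$. The rows of $A$ are:
\begin{itemize}
\item one \emph{slack row} $e_k^+$ for each inequality;
\item one row $e^-_{k(\ell)}+\sum_jG_\ell(\sigma,j)e^+_{k(\ell,j)}$ for each variable $\omega_{\ell,\sigma}$, where $k(\ell)$ and $k(\ell,j)$ index \eqref{eq:open} and \eqref{eq:load};
\item for every other variable $i$, the rows $\sum_k(\pm\sqrt{P_{ki}}\,e_k^+\pm\sqrt{C_{ki}}\,e_k^-)$, whose $d$ signs run through the rows of $d$ fixed columns of a Hadamard matrix of order between $d$ and $2d$.
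\end{itemize}
Apart from the matrices $G_\ell$, nothing in $A$ depends on the secrets.
\end{model}

Asymptotic statements about this model refer to $\Lambda\to\infty$ with $\alpha$ fixed.

\begin{proposition}[Properties of the locked chain]\label{prop:model}
The matrix $A$ has full column rank, $\Lambda^r\le d\le\Lambda^{r+3}$, and $n\le d^{O(\alpha^2)}$. There is a fixed map $\mathrm{dec}$ from weight vectors to keys such that, with probability $1-o(1)$:
\begin{enumerate}
\item $\kappa^\star_{d^2}(A)\le5/4$;
\item every pair with $\kappa(w,x)\le\alpha$ satisfies $\mathrm{dec}(w)=\theta_T$.
\end{enumerate}
\end{proposition}
\sketch{For each $h$, the secret keys carry a unit flow along the path $(\theta_t(h))_t$. Flow can leave this path only by spending budget on a wrong key that agrees with the secret key at $h$, and such agreements are rare. See Appendix~\ref{app:model}.}

Suppose that a lock matrix $G$ has been multiplied on the right by some vectors, and let $Q$ project onto their span. Call column $j$ \emph{heavy} if $\|Qe_j\|>1/r$.

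\begin{lemma}[A lock is opaque without its key]\label{lem:lock}
Fix a set $J$ of $r$ columns. Consider a procedure that makes at most $q$ adaptive products $Gv$ or $G^\top u$, and that on every input keeps at most $16$ columns of $J$ heavy. The laws of its transcript for an unplanted lock and for a lock planted on $J$ are within total variation distance $2\mu\sqrt{qr}\,e^{-\mu^2}$.
\end{lemma}
\sketch{Stop the likelihood ratio of each row just before that row becomes visible, and bound the variance of the average over rows. Truncated likelihood ratios were used for matrix-vector lower bounds in \cite{SER}. See Appendix~\ref{app:lock}.}

\begin{theorem}[Polynomial query lower bound]\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Fix $\alpha\ge2$ and draw $A$ from Model~\ref{model:hard}, so that $n$ is polynomial in $d$ and $\kappa^\star_{d^2}(A)\le5/4$ with probability $1-o(1)$. Any randomized algorithm making at most $d^{c/\log\alpha}$ queries returns a pair with $\kappa(w,x)\le\alpha$ with probability $o(1)$.
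\end{theorem}
\sketch{By Lemma~\ref{lem:lock}, each query advances the algorithm by at most one layer. By Proposition~\ref{prop:model}, it has to reach the last one. See Appendix~\ref{app:lower}.}

\begin{remark}
The output in Theorem~\ref{thm:lower} may have any range. The theorem excludes every bound of the form $g(\kappa^\star_\Delta)\,(n\Delta)^{o(1)}$, for any function $g$ that is bounded on bounded sets and any constant approximation factor. In particular, the one-sided guarantees of \cite{JLMSST} have no two-sided analogue in Model~\ref{model:query}.
\end{remark}

\section{Conclusion}

Choosing sample weights and feature scales together is polynomially harder than choosing either alone. For constant $\kappa^\star$ and polynomial range, the number of matrix-vector products required lies between $d^{\Omega(1)}$ and $\Ot(\sqrt d)$. The upper bound comes from applying an implicit Frobenius weighting, similar to that of \cite{ZMXS}, to increments of the weights.

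We have not determined the optimal exponent, and the one in our lower bound is very small. The lower bound also concerns black-box products only: it does not exclude a nearly linear-time algorithm that inspects individual entries. The analysis assumes exact arithmetic, and we report no experiments.

\appendix

\section{Supporting proofs for the locked chain model}\label{app:model}

\begin{proof}[Proof of Proposition~\ref{prop:model}]
\emph{Size and rank.} The second family in \eqref{eq:budget} has $TK\Lambda^r$ inequalities, and all the others together have $O(\Lambda^8)$. Since $T\le\sqrt\Lambda$, this gives the bounds on $d$. There are $TK^3m=\Lambda^{O(\alpha^2)}$ variables $\omega$, and $\Lambda^{O(1)}$ other variables with at most $2d$ rows each. This bounds $n$.

Hadamard columns are orthogonal. So spreading a weight $z_i$ evenly over the rows of a variable $i$ other than an $\omega$ contributes
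\begin{equation}\label{eq:had}
z_i\sum_k\big(P_{ki}\,e_k^+e_k^{+\top}+C_{ki}\,e_k^-e_k^{-\top}\big)
\end{equation}
to $A^\top WA$. The variable $z_0$ occurs on every right-hand side, so its rows and the slack rows span $\R^d$.

\emph{A good event.} With probability $1-o(1)$ both of the following hold.
\begin{enumerate}
\item[(a)] In each planted row $\sigma_\ell$, every entry is within $\sqrt{10\log\Lambda}$ of its mean.
\item[(b)] For each unplanted lock $\ell$ in layer $t$ and each row $\sigma$, we have $\sum_{j\in J(\theta_{t-1})}G_\ell(\sigma,j)^2\ge r\mu^2/4$.
\end{enumerate}
Indeed, (a) fails with probability at most $TK\cdot r\Lambda\cdot2\Lambda^{-5}$. If a row violates (b), the average of these $r$ entries is below $\mu/2$. This has probability at most $e^{-r\mu^2/8}=e^{-55\mu^2}$, and $TK^3me^{-55\mu^2}\to0$. Assume (a) and (b) from now on.

\emph{Part 1.} Set the following variables to $1$ and all others to $0$:
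\begin{itemize}
\item $z_0$, and $z_{t,\theta_{t-1}}$ for each $t$;
\item $u_{\ell,\theta_{t-1}}$ and $\omega_{\ell,\sigma_\ell}$, for each planted lock $\ell$ in layer $t$;
\item $f_{\mathcal I,h}(\theta_{t_0}(h),\theta_{t_1}(h))$ for each $h$ and $\mathcal I=\{t_0+1,\dots,t_1\}$, together with $\pi_{\mathcal I,h}(\theta_{t_0}(h),\theta_{(t_0+t_1)/2}(h),\theta_{t_1}(h))$ when $|\mathcal I|\ge2$.
\end{itemize}
For a planted lock and $J=J(\theta_{t-1})$, (a) gives
\begin{equation}\label{eq:small}
\sum_{j\in J}G_\ell(\sigma_\ell,j)^2\le10r\log\Lambda=\frac B{200},\qquad\sum_{j\notin J}G_\ell(\sigma_\ell,j)^2\le4r\Lambda\mu^2\le\frac{B'}{200}.
\end{equation}
The right-hand side of \eqref{eq:load} is at least $B$ for $j\in J$ and at least $B'$ for $j\notin J$, so \eqref{eq:load} holds. The remaining inequalities hold by inspection. Thus $Pz\le Cz$.

Spread each $z_i$ evenly over its rows, give slack row $k$ the weight $(Cz-Pz)_k$, and let $x$ equal $(Cz)_k$ on both columns of $k$. All these values lie in $[\gamma,B+B'+\gamma]$, so the range of $x$ is at most $\Lambda^{r+6}\le d^2$.

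In the basis $e_k^\pm$, the matrix $X$ is diagonal and equals the diagonal part of $A^\top WA$. By \eqref{eq:had}, the off-diagonal part comes only from the planted rows, and these have disjoint supports.After multiplication by $X^{-1/2}$, a planted row has the form $\rho e+\xi$. Here $e=e^-_{k(\ell)}$, $0<\rho\le1$, $\xi\perp e$, and $\|\xi\|^2\le1/100$ by \eqref{eq:small}. The off-diagonal part of its outer product is $\rho(e\xi^\top+\xi e^\top)$ plus the off-diagonal part of $\xi\xi^\top$. It has norm at most $\|\xi\|+\|\xi\|^2\le0.11$. Hence $\kappa(w,x)\le1.11/0.89<5/4$.

\emph{Part 2.} Let $\kappa(w,x)\le\alpha$, with $w$ scaled so that $X\preceq A^\top WA\preceq\alpha X$. Let $z_i$ be the total weight of the rows of variable $i$. Then
\[
(Pz)_k\le e_k^{+\top}A^\top WA\,e_k^+,\qquad (Cz)_k=e_k^{-\top}A^\top WA\,e_k^-,\qquad e_k^{+\top}Xe_k^+=e_k^{-\top}Xe_k^->0 .
\]
Therefore $Pz\le\alpha Cz$ and $Cz>0$. The first inequality in \eqref{eq:budget} has right-hand side $(1+\gamma)z_0$, so $z_0>0$. Normalize to $z_0=1$.

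Fix $h$ and write $a_t=\theta_t(h)$. For $\mathcal I=\{t_0+1,\dots,t_1\}$ define the \emph{leak}
\[
L_{\mathcal I}(h)=\sum_{b\ne a_{t_1}}f_{\mathcal I,h}(a_{t_0},b).
\]
For $b\ne a_t$ the lock $\ell=(t,h,a_{t-1},b)$ is unplanted. Sum \eqref{eq:load} over $j\in J(\theta_{t-1})$. The variable $u_{\ell,\theta_{t-1}}$ does not occur in these inequalities. With $U_\ell=\sum_{\theta\ne\theta_{t-1}}u_{\ell,\theta}$, (b) gives
\[
\frac{r\mu^2}4\sum_\sigma\omega_{\ell,\sigma}\le\alpha r\,(Bf_\ell+B'U_\ell+\gamma).
\]
Combine this with $f_\ell\le\alpha(\sum_\sigma\omega_{\ell,\sigma}+\gamma)$ and $\mu^2=8\alpha^2B$. The result is $f_\ell\le(B'/B)U_\ell+3\alpha\gamma$. Summing over $b$ and using \eqref{eq:budget},
\[
L_{\{t\}}(h)\le\frac{\alpha B'}B\sum_{\theta\ne\theta_{t-1}:\ \theta(h)=\theta_{t-1}(h)}(z_{t,\theta}+\gamma)+3\alpha K\gamma .
\]
Distinct keys agree at fewer than $r$ points, and $\sum_\theta(z_{t,\theta}+\gamma)\le3\alpha$. Since $B'/B=O(\Lambda)$ and $K=\Lambda^2$, the average of $L_{\{t\}}(h)$ over $h$ is $O(1/\Lambda)$.

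Now let $|\mathcal I|\ge2$. By the first inequality in \eqref{eq:bisect},
\[
L_{\mathcal I}\le\alpha\sum_{b\ne a_{t_1}}\sum_c\pi_{\mathcal I,h}(a_{t_0},c,b)+\alpha K\gamma .
\]
Bound the terms with $c\ne a_{(t_0+t_1)/2}$ by the second inequality in \eqref{eq:bisect}, and the other terms by the third. This gives $L_{\mathcal I}\le\alpha^2(L_{\mathcal I'}+L_{\mathcal I''}+3K\gamma)$. So $L_{\mathcal I}+3K\gamma$ is at most $\alpha^2$ times the sum of the same quantity over the two halves. By induction,
\[
\frac1K\sum_hL_{[T]}(h)\le\alpha^{2\nu}\,T\cdot O(1/\Lambda)=O(\Lambda^{-1/2}).
\]
By Markov's inequality, $L_{[T]}(h)<1/(3\alpha)$ for all but $o(K)$ values of $h$. By \eqref{eq:root}, $\sum_bf_{[T],h}(0,b)\ge1/\alpha-\gamma$. Hence, for these $h$, the unique maximizer of $b\mapsto f_{[T],h}(0,b)$ is $\theta_T(h)$.

Let $\mathrm{dec}(w)$ be a key that agrees with this maximizer for the largest number of $h$, with ties broken in a fixed way. It depends only on $w$, and not on its scale. Any key other than $\theta_T$ has at most $r+o(K)$ agreements, so $\mathrm{dec}(w)=\theta_T$.
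\end{proof}

\section{Supporting proofs for convergence and query complexity}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:fit}}\label{app:fit}

An active row starts with $b_i/(16n\tau_i^2)\le\delta_i\le b_i/(n\tau_i^2)$. It is doubled only when $q_i\le2b_i$, and always $q_i\ge\delta_i\tau_i^2$. So $\delta_i\le4b_i/\tau_i^2$ throughout, and the row is retired within $O(\log n)$ rounds. At that time $q_i\ge b_i/2$, and $q_i$ never decreases afterwards. An inactive row has $b_i\le\tau_i/8$, so $q_i\ge0\ge b_i/2-\tau_i/16$.

At the start,
\[
\|D\|_F^2\le\Big(\sum_i\delta_i\tau_i\Big)^2\le n\sum_i\delta_i^2\tau_i^2\le\sum_ib_i\delta_i .
\]
Doubling a set $R$ of rows adds $D_R=\sum_{i\in R}\delta_iv_iv_i^\top\preceq D$ to $D$. This increases $\|D\|_F^2$ by
\[
2\ip D{D_R}+\|D_R\|_F^2\le3\ip D{D_R}=3\sum_{i\in R}\delta_iq_i\le6\sum_{i\in R}b_i\delta_i ,
\]
while $\sum_ib_i\delta_i$ increases by $\sum_{i\in R}b_i\delta_i$.\qed

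\subsection{Proof of Theorem~\ref{thm:conv}}\label{app:conv}

\emph{A trace inequality.} For positive definite $P,Q,C$,
\begin{equation}\label{eq:trace}
\Tr(PCQC)^p\le\|PC\|_{2p}^p\|QC\|_{2p}^p\le\tfrac12\Tr\big[C^{2p}(P^{2p}+Q^{2p})\big].
\end{equation}
The first step is H\"older's inequality. For the second, use the arithmetic--geometric mean inequality and then Lieb--Thirring, in the form $\|PC\|_{2p}^{2p}=\Tr(CP^2C)^p\le\Tr(C^{2p}P^{2p})$.

\emph{Parts 1 and 2.} Consider one step, and mark new values with a prime. Put $E=sD$ and $F=s\diag(y)$. By Lemma~\ref{lem:fit}, $\|D\|_F^2+\|y\|^2\le6\Gamma$, so $0\preceq E,F\preceq\eta I$. Since $X^{-1/2}a_i=M^{1/2}v_i$,
\[
M'=(I+F)^{-1/2}M^{1/2}(I+E)M^{1/2}(I+F)^{-1/2}.
\]
Applying \eqref{eq:trace} with $C=M^{\pm1/2}$ gives
\[
\Tr(M')^{\pm p}\le\tfrac12\Tr\big[M^{\pm p}\big((I+E)^{\pm2p}+(I+F)^{\mp2p}\big)\big].
\]
For $0\le t\le\eta$ we have $(1+t)^{2p}\le1+2pe^\eps t$ and $(1+t)^{-2p}\le1-2pe^{-\eps}t$. Both follow from the mean value theorem and $(2p+1)\eta\le\eps$. Hence
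\[
\Phi'-\Phi\le\ip{e^\eps Y-e^{-\eps}Z}E+\ip{e^\eps Z-e^{-\eps}Y}F .
\]
Accuracy gives $v_i^\top(e^\eps Y-e^{-\eps}Z)v_i\le2\tau_i-b_i$ and $(e^\eps Z-e^{-\eps}Y)_{jj}\le2-c_j$. Also $c_jy_j=y_j^2$. By Cauchy--Schwarz,
\begin{equation}\label{eq:dphi}
\Phi'-\Phi\le s\Big[2\Big(\Tr D+\sum_jy_j\Big)-\Gamma\Big]\le s\big[2\sqrt{12d\Gamma}-\Gamma\big]\le s\,(24d-\Gamma/2).
\end{equation}
Initially $\Phi\le2d$, and the step lengths sum to at most $S+1$. So $\Phi\le\Phi_{\max}$ at all times. As $\Phi_{\max}^{1/p}\le e^\eps$, Part 1 follows.

Summing \eqref{eq:dphi} and using $\Phi\ge0$ also gives $\sum s\Gamma\le2\Phi_{\max}$, and so $\sum s(d+\Gamma)\le3\Phi_{\max}$. Each term of the last sum is at least $\eta\sqrt{d/6}$. This proves Part 2.

\emph{Part 3.} Choose $w^\star\ge0$ and $x^\star\in[1,\Delta]^d$ such that $N^\star=A^\top W^\star A$ satisfies $X^\star\preceq N^\star\preceq\kappa X^\star$. Define
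\[
E^\star=\sum_iw_i^\star v_iv_i^\top,\qquad F^\star=X^{-1}X^\star,\qquad\Psi=\ip{N^{-1}}{N^\star}+\ip{X^{-1}}{X^\star}=\Tr E^\star+\Tr F^\star .
\]
Then $M^{-1/2}F^\star M^{-1/2}\preceq E^\star\preceq\kappa M^{-1/2}F^\star M^{-1/2}$. By accuracy,
\begin{align*}
\sum_iw_i^\star b_i+\sum_jF^\star_{jj}c_j
&\ge e^{-\eps}\Psi+\ip{e^{-3\eps}Z-e^{3\eps}Y}{E^\star}+\ip{e^{-3\eps}Y-e^{3\eps}Z}{F^\star}\\
&\ge e^{-\eps}\Psi+\ip{\varphi(M)}{F^\star},
\end{align*}
where
\[
\varphi(\lambda)=p\,(e^{7\eps}\lambda)^{-p}\Big(\frac{e^{-3\eps}}\lambda-e^{3\eps}\Big)+p\Big(\frac\lambda{e^{7\eps}\kappa}\Big)^p\Big(e^{-3\eps}-\frac{e^{3\eps}\kappa}\lambda\Big).
\]
The first term is negative only if $\lambda>e^{-6\eps}$, and it is then at least $-2pe^{-p\eps}$. The second is negative only if $\lambda<e^{6\eps}\kappa$, and it is then at least $-pe^{-(p-1)\eps}e^{-4\eps}\ge-pe^{-p\eps}$. By \eqref{eq:params}, $pe^{-p\eps}\le\eps^{-1}e^{-p\eps/2}\le1/26$. Thus $\varphi\ge-1/4$ on $(0,\infty)$, and
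\[
\sum_iw_i^\star b_i+\sum_jF_{jj}^\star c_j\ge\Psi/2 .
\]
Lemma~\ref{lem:fit} and $y_j\ge c_j/2$ now give
\[
\ip D{E^\star}+\ip{\diag(y)}{F^\star}=\sum_iw_i^\star q_i+\sum_jF^\star_{jj}y_j\ge\frac\Psi4-\frac\Psi{16}\ge\frac\Psi8 .
\]
Since $(1+t)^{-1}\le1-t/2$ on $[0,1]$,
\[
\Psi'=\ip{(I+E)^{-1}}{E^\star}+\ip{(I+F)^{-1}}{F^\star}\le(1-s/16)\Psi .
\]
Initially $\Psi\le2\kappa d\Delta$, so at the end $\Psi\le2\kappa d\Delta e^{-S/16}=\eps$. Finally, $N^\star\succeq I$ implies $\Tr N^{-1}\le\Psi$.\qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\emph{Correctness.} Suppose that all runs are accurate. By Theorem~\ref{thm:conv}, the search stops at some $\kappa\le e^\eps\kappa^\star_\Delta(A)$. The accepted output has $\Tr N^{-1}\le2\eps$. Hence $I\preceq2\eps N$ and $(1-2\eps)N\preceq A^\top WA\preceq N$. It follows that
\[
\kappa(w,x)\le\frac{e^{16\eps}\kappa}{1-2\eps}\le e^{20\eps}\kappa^\star_\Delta(A).
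\]

\emph{Estimates.} If the run has been accurate so far, then $\Phi\le\Phi_{\max}$ and the spectrum of $M$ lies in $[1/2,2\kappa]$. A product with $M$ costs two queries and $O(n)$ operations. Multiplying the polynomials of Proposition~\ref{prop:poly} yields, for each integer $|k|\le p+1$, a polynomial $g_k$ of degree $\Ot(p\sqrt\kappa)$ with $g_k(\lambda)^2$ within a factor $e^{\pm\eps/2}$ of $\lambda^k$ on this interval.

Up to the same factor, $v_i^\top M^kv_i$ is the squared norm of row $i$ of $AX^{-1/2}g_{k-1}(M)$, and $(M^k)_{jj}$ is that of row $j$ of $g_k(M)$. Also $\Tr N^{-1}=\sum_j(M^{-1})_{jj}/x_j$. So Proposition~\ref{prop:JL} supplies all estimates for a step, or for the final test, with $\Ot(\eps^{-3}\sqrt\kappa)$ queries.

\emph{Comparisons.} The number $\sqrt{q_i}$ is the norm of row $i$ of
\[
AX^{-1/2}M^{-1}X^{-1/2}A^\top\diag(\delta)^{1/2}.
\]
Replace $M^{-1}$ by a polynomial in $M$ of relative error $\zeta$. The row norm becomes $\|D^{1/2}(I+R)v_i\|$ with $\|R\|\le\zeta$, so it changes by at most $\zeta\sqrt{\|D\|\tau_i}$.

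Active rows satisfy $\tau_i/32\le b_i\le(2+p\Phi_{\max})\tau_i$. By Lemma~\ref{lem:fit}, $\|D\|\le\sum_i\delta_i\tau_i\le4n(2+p\Phi_{\max})$. An inverse-polynomial $\zeta$ therefore makes the change at most $\sqrt{b_i}/10$. Sketching the row norms to relative error $1/100$ gives estimates with
\[
\big|\sqrt{\est(q_i)}-\sqrt{q_i}\big|\le0.01\sqrt{q_i}+0.11\sqrt{b_i}.
\]
Comparing $\est(q_i)$ with $b_i$ is then correct unless $b_i/2\le q_i\le2b_i$. Each of the $O(\log n)$ rounds costs $\Ot(\sqrt\kappa)$ queries.

\emph{Total.} Use fresh Gaussian vectors for each sketch, and give the $k$-th sketch failure probability $\beta/(2k^2)$. All runs are then accurate with probability at least $1-\beta$. A run has $\Ot(\eps^{-2}\sqrt d\log(2\Delta))$ steps of $\Ot(\eps^{-3}\sqrt\kappa)$ queries each. Summing over the geometric sequence of targets contributes a further factor $O(1/\eps)$.\qed

\subsection{Proof of Lemma~\ref{lem:lock}}\label{app:lock}

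Fix the internal randomness of the procedure, and put $\Xi=G-\mu\one\one^\top$. For an unplanted lock, $\Xi$ is a standard Gaussian matrix; all expectations below refer to this case. Planting in row $\sigma$ adds $s_\sigma=-\mu e_\sigma\one_J^\top$. The matrices $s_\sigma$ are orthogonal, with squared Frobenius norm $r\mu^2$.

Let $P_i$ and $Q_i$ project onto the spans of the left and right vectors among the first $i$ products. The first $i$ answers carry the same information as $\Pi_i\Xi$, where $\Pi_i$ is the orthogonal projection
\[
\Pi_iH=HQ_i+P_iH(I-Q_i).
\]
These projections increase with $i$, and $\Pi_i$ is determined by the first $i-1$ answers. By induction, conditionally on the first $i$ answers, $\Xi-\Pi_i\Xi$ is standard Gaussian on the kernel of $\Pi_i$. The likelihood ratio of these answers under planting in row $\sigma$ is therefore the martingale
\[
L_{\sigma,i}=\exp\big(\ip{\Pi_is_\sigma}\Xi-\tfrac12\|\Pi_is_\sigma\|_F^2\big).
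\]

At most $16$ columns of $J$ are heavy, so $\|Q_i\one_J\|\le\sqrt{16}+r\cdot(1/r)=5$. Hence
\[
\|\Pi_is_\sigma\|_F^2\le\mu^2\big(25+r(P_i)_{\sigma\sigma}\big).
\]
\emph{Freeze} row $\sigma$ just before the first product that makes $(P_i)_{\sigma\sigma}>1/r$. This decision does not use the answer to that product. At most $qr$ rows are ever frozen, since $\Tr P_q\le q$.

Let $\widetilde L_{\sigma,i}$ be the martingale stopped at freezing, and put $V=26\mu^2$. Before freezing, $\|\Pi_is_\sigma\|_F^2\le V$. The square $L_{\sigma,i}^2$ equals $\exp(\|\Pi_is_\sigma\|_F^2)$ times the likelihood ratio for the shift $2s_\sigma$. Thus $\E\widetilde L_{\sigma,i}^2\le e^V$.

Consider product $i$ and the rows that are not frozen for it. The conditional covariance of their increments is
\[
\widetilde L_{\sigma,i-1}\widetilde L_{\sigma',i-1}\,(e^{H_{\sigma\sigma'}}-1),\qquad H_{\sigma\sigma'}=\ip{(\Pi_i-\Pi_{i-1})s_\sigma}{s_{\sigma'}} .
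\]
The Gram matrix $H$ has norm at most $r\mu^2$ and diagonal at most $V$. By Schur's inequality, the matrix $(e^{H_{\sigma\sigma'}}-1)=\sum_{k\ge1}H^{\circ k}/k!$ has norm at most $r\mu^2e^V$. So the average $\overline L=m^{-1}\sum_\sigma\widetilde L_{\sigma,q}$ has mean $1$ and variance at most $qr\mu^2e^{2V}/m$.

The likelihood ratio for a uniformly chosen planted row is $L=m^{-1}\sum_\sigma L_{\sigma,q}$. It is at least $\overline L-m^{-1}\sum_{\sigma\text{ frozen}}\widetilde L_{\sigma,q}$. By Cauchy--Schwarz, the total variation distance satisfies
\[
\E(1-L)_+\le\mu e^V\sqrt{\frac{qr}m}+e^{V/2}\sqrt{\frac{qr}m}\le2\mu\sqrt{qr}\,e^{-\mu^2},
\]
where the last step uses $m\ge e^{54\mu^2}$.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We have $T\ge\frac12\Lambda^{\log2/(6\log\alpha)}$ and $d\le\Lambda^{r+3}$. So $T-1\ge d^{c/\log\alpha}$ for an absolute $c>0$ and large $\Lambda$. It suffices to consider a deterministic algorithm that makes exactly $T-1$ queries. A query to $A$ can be answered using one right and one left product with each $G_\ell$. For $q\le2T$ and large $\Lambda$, the bound in Lemma~\ref{lem:lock} is at most $\Lambda^{-10}$.

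Call layer $t$ \emph{exposed} if, in some lock of that layer, more than $16$ columns of $J(\theta_{t-1})$ are heavy. Call query $i$ \emph{premature} if some layer $t>i$ is exposed once that query is made. This is determined by the keys and the first $i-1$ answers. Let $\mathcal H_i$ be the variant of Model~\ref{model:hard} in which all keys are drawn but the layers $t\ge i$ are left unplanted.

\emph{Premature queries are unlikely under $\mathcal H_i$.} Under $\mathcal H_i$, the keys $\theta_i,\dots,\theta_T$ are independent of $A$, and hence of the queries. Each lock has at most $Tr^2$ heavy columns. A given set of $17$ columns lies in $J(\theta)$, for uniform $\theta$, with probability at most $\Lambda^{-17}$. So query $i$ is premature under $\mathcal H_i$ with probability at most
\[
TK^3\,(Tr^2/\Lambda)^{17}=O(\Lambda^{-2}).
\]

\emph{Transfer to the true model.} Fix the keys. Consider the procedure that simulates the first $i-1$ queries, but halts with output $0$ just before any of them that would expose a layer $t\ge i$. If it does not halt, it outputs $1$ exactly when query $i$ is the first premature query. A halt is caused only by an earlier premature query. So in all cases the output is the indicator that query $i$ is the first premature one.

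Pass from $\mathcal H_i$ to the true model by planting the at most $TK$ missing locks one at a time. For each of them Lemma~\ref{lem:lock} applies, with the other locks serving as internal randomness. Averaging over the keys, in the true model query $i$ is the first premature one with probability at most $O(\Lambda^{-2})+TK\Lambda^{-10}$. Summing over $i<T$, a premature query occurs with probability $o(1)$.

\emph{The last key stays hidden.} If no query is premature, layer $T$ is never exposed. Apply the same comparison to the procedure that simulates all $T-1$ queries, halts before exposing layer $T$, and otherwise tests whether $\mathrm{dec}(w)=\theta_T$. Under $\mathcal H_T$ the key $\theta_T$ is independent of $A$, so the test succeeds with probability at most $\Lambda^{-r}$. In the true model, therefore,
\[
\Pr[\mathrm{dec}(w)=\theta_T]\le o(1)+K\Lambda^{-10}+\Lambda^{-r}=o(1).
\]
By Proposition~\ref{prop:model}, $\Pr[\kappa(w,x)\le\alpha]=o(1)$.\qed

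\end{document}
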